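\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\Cs}{\mathcal{C}^s}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}

\title{Projected Neural Additive Models\\ Approximate at the Intrinsic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A projected neural additive model (PNAM) is a sum of $M$ single-variable functions of linear projections of the input. Phan, Du, Clayton and Sun show that it approximates $\Cs$ functions on a compact domain in $\R^N$ with uniform error $\mathcal{O}(M^{-s/(N-1)})$. We replace the number of inputs $N$ by the dimension $d$ of the domain. The rate $\mathcal{O}(M^{-s/(d-1)})$ holds, for every $s>0$ and without logarithmic factors, on smooth manifolds and semialgebraic sets of dimension $d\ge2$. For real $d>2$ it holds on every compact set that satisfies a $d$-dimensional packing condition, however rough the set is. We also prove a matching lower bound on every semialgebraic domain, with no restriction on the projections or on the size of the single-variable functions. The order of approximation on a compact semialgebraic set of dimension $d\ge2$ is therefore exactly $M^{-s/(d-1)}$. On smooth or semialgebraic curves, a fixed number of projections already gives universal approximation.
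\end{abstract}

\section{Introduction}
Neural additive models \cite{agarwal} apply a separate network to each input and add the results, so they cannot express interactions between inputs. The projected neural additive model (PNAM) \cite{hydra,phan} first passes the input through a learnable $M\times N$ matrix $T$. Its outputs are sums of $M$ ridge functions, as in projection pursuit \cite{friedman}. Every projection adds a function that has to be trained and inspected, which makes $M$ the natural measure of complexity.

Phan et al.\ \cite{phan} prove that PNAMs are universal approximators on any compact $\D\subset\R^N$, with error $\mathcal{O}(M^{-s/(N-1)})$ for $\Cs$ targets. This rate is optimal when $\D$ is a ball. Inputs that obey constraints, however, fill a set of dimension $d<N$. A deep network can exploit this by multiplying local approximations by cutoff functions. A PNAM has no such multiplication: each of its terms is constant along hyperplanes, so a term introduced to correct the error in one place changes the output across the whole domain. Nor can $T$ simply discard directions, since a curved set of low dimension may span $\R^N$. We show that the rate is nevertheless governed by $d$.

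\paragraph{Contributions.}
First, we prove the rate $\mathcal{O}(M^{-s/(d-1)})$ on compact subsets of smooth manifolds and on compact semialgebraic sets of dimension $d\ge2$ (Theorem~\ref{thm:rate}). The case $d=N$ is the theorem of \cite{phan}. For $d=1$ the number of projections need not grow at all (Theorem~\ref{thm:approx}). Second, for $d>2$ we obtain the same rate from a packing condition alone, which covers Lipschitz manifolds and regular fractals (Theorem~\ref{thm:rough}). Third, we prove a lower bound of the same order on each semialgebraic domain (Theorem~\ref{thm:lower}), and so determine its exact order of approximation.

\paragraph{Related work.}
On the ball, the order $M^{-s/(N-1)}$ is due to Maiorov \cite{maiorov99} in $L^2$ and to Gordon et al.\ \cite{gordon} in the uniform norm; see \cite{maiorov10,geuchen} for other norms and for multivariate ridge functions. The closest result that we know on a curved domain is that of Lin, Cao and Xu \cite{lin}, who find the order $M^{-s/(d-1)}$ in $L^2$ on the sphere $S^d$. For a general smooth manifold, a generic linear embedding into $\R^{2d+1}$ and the result for the ball give only $M^{-s/(2d)}$. Deep networks adapt to manifolds and to sets of low Minkowski dimension \cite{chen,nakada,nagler}, and Mhaskar \cite{mhaskar20} gives related bounds for shallow networks when the target has an integral representation. Vitushkin and Henkin \cite{vitushkin} show that finitely many fixed smooth inner functions do not suffice to represent all continuous functions of several variables. Theorem~\ref{thm:lower} is a quantitative statement of this kind.

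Several of our tools are borrowed. Producing monomials from finite differences is standard for networks \cite{mhaskar96} and for border ranks \cite{landsberg}. The proof for rough domains applies Maurey's sampling method (see \cite{barron}) to the Radon inversion formula, which is used for networks in \cite{mao}. Its variance estimate adapts Falconer's Fourier analysis of projections \cite{falconer}, surveyed in \cite[Section~3.1]{dov}, and its repeated truncation follows the idea of \cite{lyubarskii}. In the lower bound, we find a differential operator by a dimension count like that of \cite{lipshitz}, and we follow \cite{maiorov99} in counting sign patterns to handle all matrices $T$ at once.

\section{Projected neural additive models}
For $T\in\R^{M\times N}$ with rows $t_1,\dots,t_M$, let
\[
\Rg(T)=\Big\{x\mapsto\sum_{i=1}^M g_i(t_i\cdot x): g_i\in\mathcal{C}(\R)\Big\},
\qquad \Rg_M=\bigcup_{T\in\R^{M\times N}}\Rg(T).
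\]
On a compact interval, each $g_i$ is a uniform limit of polynomials, and also of networks with any continuous nonpolynomial activation \cite{leshno}. Restricting the $g_i$ to either class therefore changes none of the approximation errors below.

Write $s=m+\eta$ with $m\ge0$ an integer and $0<\eta\le1$. The norm $\|F\|_{\Cs}$ is the maximum of the supremum norms on $\R^N$ of the derivatives of $F$ of order at most $m$ and the $\eta$-H\"older seminorms of those of order $m$. For integer $s$, this class includes all functions with $s$ bounded continuous derivatives. Targets on a nonempty compact set $\D$ are restrictions of such functions. With $\|\cdot\|_\D$ the supremum norm on $\D$, we study
\[
\Err_M^s(\D)=\sup_{\|F\|_{\Cs}\le1}\ \inf_{U\in\Rg_M}\|F-U\|_\D .
\]

We consider two kinds of domain. We call $\D$ \emph{tame of dimension $d$} if it lies in a $d$-dimensional embedded $\mathcal{C}^\infty$ submanifold of $\R^N$, or if it is a semialgebraic set of dimension $d$. Semialgebraic sets are finite unions of sets defined by finitely many polynomial equations and inequalities; they may have singularities. For real $d>0$, we call $\D$ \emph{$d$-homogeneous} if there is a constant $A$ such that
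\begin{equation}\label{eq:hom}
\#\big(X\cap B(x,r)\big)\le A(r/\delta)^d
\end{equation}
for all $x$, all $0<\delta\le r$, and all $\delta$-separated $X\subset\D$. Examples are compact Lipschitz submanifolds and Ahlfors regular sets of dimension $d$, and all compact sets of Assouad dimension less than $d$. Unless stated otherwise, the positive constants $c,C,C_1,\dots$ depend only on $\D$, $d$, $N$ and $s$.

\subsection{Universal approximation and approximation rate}
Proposition~\ref{prop:tame} in the appendix shows that $\mathcal{O}(P^{d-1})$ projections give the Jackson error $\mathcal{O}(P^{-s})$ on a tame domain. Our first two theorems follow from it.

\begin{theorem}[Universal approximation with a fixed number of projections]\label{thm:approx}
If $\D$ is tame of dimension $1$, there is an $M_0=M_0(\D)$ such that $\Rg_{M_0}$ is dense in $\mathcal{C}(\D)$.
\end{theorem}

\begin{proof}
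For $d=1$, the number of projections in Proposition~\ref{prop:tame} is bounded independently of $P$. Taking $s=1$ and $P\to\infty$ shows that the closure of some $\Rg_{M_0}$ contains all Lipschitz functions. These are dense in $\mathcal{C}(\D)$.
\end{proof}

\begin{theorem}[Approximation rate]\label{thm:rate}
If $\D$ is tame of dimension $d\ge2$ and $s>0$, then for all $M\ge1$,
\[
\Err_M^s(\D)\le C M^{-s/(d-1)} .
\]
\end{theorem}

\begin{proof}
For large $M$, apply Proposition~\ref{prop:tame} with $P=\lfloor cM^{1/(d-1)}\rfloor$, where $c$ is small enough that at most $M$ projections are used. For the remaining $M$, take $U=0$.
\end{proof}

A rough domain has neither smooth charts nor polynomial equations, and needs a different construction.

\begin{theorem}[Approximation rate on rough domains]\label{thm:rough}
If $\D$ is $d$-homogeneous with $d>2$ and $s>0$, then for all $M\ge1$,
\[
\Err_M^s(\D)\le C M^{-s/(d-1)} .
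\]
For $d=2$ the bound is $C(M^{-1}\log(2M))^s$, and for $0<d<2$ it is $CM^{-2s/d}$.
\end{theorem}

\begin{proof}
Put $p=s+N$. Fix a real even Schwartz function $\psi$ with $\widehat\psi=1$ for $|\xi|\le1/4$ and $\widehat\psi=0$ for $|\xi|\ge1/2$, and let $\psi_\delta=\delta^{-N}\psi(\cdot/\delta)$. For $0<\delta\le1$, let $X$, $n$, $n(r)$ and $\Lambda=\Lambda(\delta)$ be the objects that Eq.~\eqref{eq:Lambda} attaches to the set $K=\delta^{-1}\D$.

Let $\|F\|_{\Cs}\le1$. For constants $L\ge2$ and $B\ge1$ chosen below, set
\[
\delta_k=L^{-k},\qquad w_k(x)=\big(1+\dist(x,\D)/\delta_k\big)^p .
\]
We construct bounded sums of ridge functions $U_k$, with Fourier support in $\{|\xi|\le1/(2\delta_k)\}$, such that
\begin{equation}\label{eq:inv}
|F-U_k|\le B\delta_k^s\,w_k\quad\text{on }\R^N .
\end{equation}
The error is thus allowed to grow polynomially away from $\D$. We start with $U_0=0$.

Given $U_k$, write $\delta=\delta_{k+1}$ and $F-U_k=H+R$, where $H$ is the restriction of $F-U_k$ to $\{\dist(\cdot,\D)\le\delta_k\}$. Since $L\ge2$, we have $\psi_\delta*U_k=U_k$. For any bounded sum of ridge functions $V$, the choice $U_{k+1}=U_k+\psi_\delta*V$ then gives
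\begin{equation}\label{eq:three}
F-U_{k+1}=(F-\psi_\delta*F)+\psi_\delta*R+\psi_\delta*(H-V).
\end{equation}
The function $\psi$ has integral one and its higher moments vanish. By Taylor's formula, the first term is at most $C_1\delta^s$ in absolute value. Where $R\ne0$ we have $w_k\le(2/L)^pw_{k+1}$, so $|R|\le2^pBL^{-N}\delta^sw_{k+1}$. As $w_{k+1}(x-\delta v)\le(1+|v|)^pw_{k+1}(x)$, the second term is at most $C_2BL^{-N}\delta^sw_{k+1}$. The constants $C_1,C_2$ depend only on $N$ and $s$, and we now fix $B=\max(1,3C_1)$ and $L=\max(2,3C_2)$.

The function $H(\delta\,\cdot)$ is bounded by $2^pBL^s\delta^s$ and supported within distance $L+1$ of $X$. Hence $\|H(\delta\,\cdot)\|_2\le C_3\delta^s\sqrt n$. Apply Proposition~\ref{prop:uniform} to $H(\delta\,\cdot)/(C_3\delta^s)$, with $\tau$ a small constant, and undo the scaling. This yields a $V$ with at most $C\Lambda(\delta)$ terms for which the third term of Eq.~\eqref{eq:three} is at most $(B/3)\delta^sw_{k+1}$. Thus Eq.~\eqref{eq:inv} holds for $k+1$, and $U_{k+1}$ has the required Fourier support. Convolution maps a ridge function to a ridge function with the same direction. Therefore
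\begin{equation}\label{eq:general}
\Err_M^s(\D)\le B\delta_k^s\qquad\text{whenever}\qquad M\ge C\sum_{j=1}^k\Lambda(\delta_j).
\end{equation}

So far, $\D$ could be any compact set. Condition~\eqref{eq:hom} gives $n\le C\delta^{-d}$ and $n(r)\le C\min(r,1/\delta)^d$ for $r\ge1$. Summing the series in Eq.~\eqref{eq:Lambda}, we obtain
\[
\Lambda(\delta)\le C\begin{cases}\delta^{-(d-1)},&d>2,\\ \delta^{-1}\log(2/\delta),&d=2,\\ \delta^{-d/2},&d<2.\end{cases}
\]
These bounds grow geometrically along $\delta_j$, so their sum is at most a constant times the last one. Choosing $k$ as large as they permit completes the proof.
\end{proof}

\begin{remark}[Minkowski dimension]
Suppose only that $N\ge3$ and that $\delta$-separated subsets of $\D$ have at most $C\delta^{-d}$ points for $\delta\le1$. The volume bound $n(r)\le\min(n,(2r+1)^N)$ gives $\Lambda\le Cn^{1-1/N}$. Equation~\eqref{eq:general} then yields $\Err_M^s(\D)\le CM^{-sN/(d(N-1))}$. The exponent of \cite{phan} can thus be improved on every domain of upper Minkowski dimension less than $N$.
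\end{remark}

We turn to optimality. In coordinates on a curved domain, the inner functions $t_i\cdot x$ are nonlinear, so the lower bounds for the ball do not apply. The $g_i$ may also be very large and cancel one another. We therefore need test functions that annihilate $\Rg(T)$ exactly, and Proposition~\ref{prop:ghost} supplies them.

\begin{theorem}[Lower bound]\label{thm:lower}
If $\D$ contains a semialgebraic set of dimension $d\ge2$ and $s>0$, then for all $M\ge1$,
\[
\Err_M^s(\D)\ge cM^{-s/(d-1)} .
\]
\end{theorem}

\begin{proof}
Since $\Err_M^s$ is nonincreasing in $M$, we may assume that $M$ is large. Take $I=[-1,1]^d$, $\Phi$, $\pi$, $k\asymp M^{1/(d-1)}$, $r=k^d$ and $v_1,\dots,v_r$ from Proposition~\ref{prop:ghost}. Let $\mathcal V_T$ be the span of the $v_l(\cdot\,;T)$.

\paragraph{Step 1: Discretization.}
Fix $\omega\in\mathcal{C}_c^\infty((0,1)^d)$ with integral one. For an integer $L$, divide $I$ into $n=(Lk)^d$ cubes $y_j+[0,a]^d$ of side $a=2/(Lk)$. Put $\omega_j(y)=\omega((y-y_j)/a)$, and define $Sv\in\R^n$ by $(Sv)_j=a^{-d}\int v\,\omega_j$. The Poincar\'e inequality on each cube gives $\|v\|_2\le a^{d/2}|Sv|+Ca\|\nabla v\|_2$, with norms taken on $I$. By Proposition~\ref{prop:ghost}(ii), we can fix $L$, independently of $M$, so that
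\begin{equation}\label{eq:S}
\|v\|_2\le2a^{d/2}|Sv|\qquad\text{for all }T\text{ and }v\in\mathcal V_T .
\end{equation}
Let $Y(T)$ be the $n\times r$ matrix with columns $Sv_l(\cdot\,;T)$. By Eq.~\eqref{eq:S} and Proposition~\ref{prop:ghost}(iii), the polynomial $\Delta(T)=\det(Y^{\mathrm T}Y)\ge0$ is not identically zero. Call $T$ generic if $\Delta(T)>0$. For generic $T$, the orthogonal projection onto $S\mathcal V_T$ is
\[
\Pi_T=Y\operatorname{adj}(Y^{\mathrm T}Y)\,Y^{\mathrm T}/\Delta(T),
\]
and it has rank $r$.

\paragraph{Step 2: Counting the projections.}
We use Warren's theorem \cite{warren} in the form given in \cite{goldberg}: a list of $m$ real polynomials of degree at most $D$ in $\ell\le m$ variables takes at most $(8eDm/\ell)^\ell$ sign vectors in $\{-1,0,1\}^m$. Apply it to the polynomials
\[
\Delta(T)\big((\Pi_T)_{jj'}-i/n^2\big),\qquad 1\le j,j'\le n,\quad i\in\mathbb Z,\ |i|\le n^2 .
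\]
They have $MN$ variables, and their number and degrees are at most $k^C$. The generic matrices thus fall into at most $\exp(CM\log k)$ classes with constant signs. Within a class, each entry of $\Pi_T$ varies by at most $n^{-2}$, so $\Pi_T$ varies by at most $1/n$ in operator norm. Choose one representative of each class.

\paragraph{Step 3: One target for all $T$.}
Let $\varepsilon$ be uniform on $[-1,1]^n$, and let $\Pi$ be an orthogonal projection of rank $r$. Write $|\Pi\varepsilon|=|O\varepsilon|$, where the $r\times n$ matrix $O$ has orthonormal rows. By the Cauchy--Binet formula, some $r\times r$ minor of $O$ has absolute value at least $2^{-n/2}$. Condition on the coordinates of $\varepsilon$ outside this minor. Since the unit ball of $\R^r$ has volume at most $(2\pi e/r)^{r/2}$,
\[
\mathbb P\big(|\Pi\varepsilon|\le\eta\sqrt r\big)\le2^{n/2}(3\eta)^r .
\]
As $n=L^dr$, a small constant $\eta>0$ makes this at most $e^{-n}$. Moreover, $M\log k=\mathcal{O}(k^{d-1}\log k)=o(n)$. A union bound over the representatives therefore gives a single $\varepsilon\in[-1,1]^n$ with
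\[
|\Pi_T\varepsilon|\ge\eta\sqrt r-1\ge\eta\sqrt r/2\qquad\text{for every generic }T .
\]

Put $f=\sum_j\varepsilon_j\omega_j$. Let $T$ be generic and $U\in\Rg(T)$, and choose $v\in\mathcal V_T$ with $Sv=\Pi_T\varepsilon$. By Proposition~\ref{prop:ghost}(i) and Eq.~\eqref{eq:S},
\[
\int_I(f-U\circ\Phi)\,v=a^d\,\varepsilon\cdot Sv=a^d|Sv|^2\ge\frac\eta4\,a^{d/2}\sqrt r\,\|v\|_2=\frac\eta4\Big(\frac2L\Big)^{d/2}\|v\|_2 .
\]
Hence $\|f-U\circ\Phi\|_I\ge\eta L^{-d/2}/4$. Generic matrices are dense and the $g_i$ are continuous, so this inequality holds for all $U\in\Rg_M$. Finally, $F=c_1k^{-s}f\circ\pi$ is infinitely differentiable, has $\|F\|_{\Cs}\le1$ for a small constant $c_1$, and satisfies $F\circ\Phi=c_1k^{-s}f$. Its distance from $\Rg_M$ on $\D$ is at least $ck^{-s}$.
\end{proof}

Theorems~\ref{thm:rate} and~\ref{thm:lower} together give the exact order.

\begin{corollary}[Exact order]\label{cor:exact}
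For every compact semialgebraic set $\D\subset\R^N$ of dimension $d\ge2$ and every $s>0$,
\[
\Err_M^s(\D)\asymp M^{-s/(d-1)} .
\]
\end{corollary}

\begin{remark}[Examples]
For rotation matrices, $\D=SO(3)\subset\R^9$, the exact order is $M^{-s/2}$, whereas the ambient bound is $M^{-s/8}$. For $m\times m$ matrices of rank at most one and norm at most one, with $m\ge2$, the exact order is $M^{-s/(2m-2)}$, whereas the ambient bound is $M^{-s/(m^2-1)}$.
\end{remark}

\subsection{Extension to multiple outputs}
On a tame domain, any number of outputs can share the same projections.

\begin{corollary}[Shared projections]
If $\D$ is tame of dimension $d\ge2$ and $s>0$, then for each $M$ there is a single $T\in\R^{M\times N}$ such that $\inf_{U\in\Rg(T)}\|F-U\|_\D\le CM^{-s/(d-1)}\|F\|_{\Cs}$ for all $F\in\Cs$.
\end{corollary}

\begin{proof}
Take $P$ as in the proof of Theorem~\ref{thm:rate}. By the Arzel\`a--Ascoli theorem, the unit ball of $\Cs$ has a finite $P^{-s}$-net in the norm $\|\cdot\|_\D$. The matrices $T_h$ of Proposition~\ref{prop:tame} do not depend on $F$, so one small $h$ gives error $\mathcal{O}(P^{-s})$ for all members of the net.
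\end{proof}

\section{Limitations}
\paragraph{Scope of optimality.}
The lower bound needs a semialgebraic piece of the domain. It shows that the exponent $s/(d-1)$ cannot be raised under the hypotheses of Theorem~\ref{thm:rate}, or under those of Theorem~\ref{thm:rough} for integer $d\ge2$. We do not prove a lower bound for each individual smooth manifold, or for noninteger $d$. For rough domains with $1<d\le2$, our upper bounds are weaker than $M^{-s/(d-1)}$, and we do not know whether the loss is necessary.

\paragraph{Constants and training.}
The exponents in our theorems are independent of $N$, but the constants are not. The construction for tame domains uses nearly parallel projections and large coefficients. All results concern the existence of approximants and give no guarantee for training.

\section{Conclusion}
The number of projections that a PNAM needs is controlled by the dimension of its domain. Uniform error $\epsilon$ for $\Cs$ targets is reached with $\mathcal{O}(\epsilon^{-(d-1)/s})$ projections on tame domains of dimension $d\ge1$ and on $d$-homogeneous domains with $d>2$. On every compact semialgebraic domain of dimension $d\ge2$, this number is also necessary up to a constant.

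\begin{thebibliography}{99}\small
\bibitem{agarwal} R.~Agarwal, L.~Melnick, N.~Frosst, X.~Zhang, B.~Lengerich, R.~Caruana, and G.~E. Hinton. Neural additive models: Interpretable machine learning with neural nets. \emph{NeurIPS}, 34:4699--4711, 2021.
\bibitem{hydra} N.~N. Phan, W.C.~Sun, and J.~D. Clayton. HYDRA: Symbolic feature engineering of overparameterized Eulerian hyperelasticity models for fast inference time. \emph{Comput. Methods Appl. Mech. Engrg.}, 437:117792, 2025.
\bibitem{phan} N.~N. Phan, Q.~Du, J.~D. Clayton, and W.C.~Sun. Projected neural additive models as universal approximators. arXiv:2611.10186, 2026.
\bibitem{friedman} J.~H. Friedman and W.~Stuetzle. Projection pursuit regression. \emph{J. Amer. Statist. Assoc.}, 76:817--823, 1981.
\bibitem{maiorov99} V.~E. Maiorov. On best approximation by ridge functions. \emph{J. Approx. Theory}, 99:68--94, 1999.
\bibitem{gordon} Y.~Gordon, V.~Maiorov, M.~Meyer, and S.~Reisner. On the best approximation by ridge functions in the uniform norm. \emph{Constr. Approx.}, 18:61--85, 2002.
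\bibitem{maiorov10} V.~E. Maiorov. Best approximation by ridge functions in $L_p$-spaces. \emph{Ukrainian Math. J.}, 62, 2010.
\bibitem{geuchen} P.~Geuchen, P.~Salanevich, O.~Schavemaker, and F.~Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453, 2024.
\bibitem{lin} S.~Lin, F.~Cao, and Z.~Xu. Essential rate for approximation by spherical neural networks. \emph{Neural Networks}, 24:752--758, 2011.
\bibitem{chen} M.~Chen, H.~Jiang, W.~Liao, and T.~Zhao. Nonparametric regression on low-dimensional manifolds using deep ReLU networks: Function approximation and statistical recovery. arXiv:1908.01842, 2019.
\bibitem{nakada} R.~Nakada and M.~Imaizumi. Adaptive approximation and generalization of deep neural network with intrinsic dimensionality. arXiv:1907.02177, 2019.
\bibitem{nagler} T.~Nagler and S.~Langer. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539, 2026.
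\bibitem{mhaskar20} H.~N. Mhaskar. Dimension independent bounds for general shallow networks. arXiv:1908.09880, 2019.
\bibitem{vitushkin} A.~G. Vitushkin and G.~M. Henkin. Linear superpositions of functions. \emph{Russian Math. Surveys}, 22(1):77--125, 1967.
\bibitem{mhaskar96} H.~N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Comput.}, 8:164--177, 1996.
\bibitem{landsberg} J.~M. Landsberg and Z.~Teitler. On the ranks and border ranks of symmetric tensors. \emph{Found. Comput. Math.}, 10:339--366, 2010.
\bibitem{barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.
\bibitem{mao} T.~Mao, J.~W. Siegel, and J.~Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.
\bibitem{falconer} K.~J. Falconer. Hausdorff dimension and the exceptional set of projections. \emph{Mathematika}, 29:109--115, 1982.
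\bibitem{dov} D.~D\k{a}browski, T.~Orponen, and M.~Villa. Integrability of orthogonal projections, and applications to Furstenberg sets. arXiv:2107.04471, 2021.
\bibitem{lyubarskii} Y.~Lyubarskii and R.~Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Trans. Inform. Theory}, 56:3491--3501, 2010.
\bibitem{lipshitz} L.~Lipshitz. The diagonal of a $D$-finite power series is $D$-finite. \emph{J. Algebra}, 113:373--378, 1988.
\bibitem{leshno} M.~Leshno, V.~Y. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.
\bibitem{warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178, 1968.
\bibitem{goldberg} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18:131--148, 1995.
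\bibitem{eisenbud} D.~Eisenbud. \emph{Commutative Algebra with a View Toward Algebraic Geometry}. Springer, 1995.
\bibitem{timan} A.~F. Timan. \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon, 1963.
\bibitem{bcr} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{gp} V.~Guillemin and A.~Pollack. \emph{Differential Topology}. Prentice-Hall, 1974.
\end{thebibliography}

\appendix
\section{Appendix}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Polynomial reproducing on tame domains}
We write $x=(y,z)\in\R^d\times\R^{N-d}$. Let $\mathcal P_{P,Q}$ be the space of polynomials of degree at most $P$ in each $y_i$ and at most $Q$ in each $z_j$. We first show that variables of bounded degree cost only a constant factor in the number of projections. We then show that, on a tame domain, $N-d$ of the variables are needed only to bounded degree.

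\begin{lemma}[Finite differences]\label{lem:diff}
There are matrices $T_h$, $h>0$, with $(P+1)^{d-1}(Q+1)^{N-d}$ rows, such that every element of $\mathcal P_{P,Q}$ is a locally uniform limit as $h\to0$ of functions $U_h\in\Rg(T_h)$.
\end{lemma}

\begin{proof}
Write $x=(x_1,x')$ and $\mathcal S=\{0,\dots,P\}^{d-1}\times\{0,\dots,Q\}^{N-d}$. Let $T_h$ have the rows $(1,h\beta)$, $\beta\in\mathcal S$. The space $\mathcal P_{P,Q}$ is spanned by functions $q(x_1)(x')^\alpha$ with $q$ a polynomial and $\alpha\in\mathcal S$. Choose a polynomial $G$ with $G^{(|\alpha|)}=q$. Then
\[
h^{-|\alpha|}\sum_{\beta\le\alpha}(-1)^{|\alpha-\beta|}\binom\alpha\beta G(x_1+h\beta\cdot x')
\ \longrightarrow\ \partial_b^\alpha G(x_1+b\cdot x')\big|_{b=0}=q(x_1)(x')^\alpha
\]
locally uniformly, and every $\beta$ in the sum belongs to $\mathcal S$.
\end{proof}

\begin{lemma}[Normalization]\label{lem:noether}
Let $\mathcal A=\R[x_1,\dots,x_m]/\mathcal I$ have Krull dimension $d$. There are linear coordinates $(y,z)\in\R^d\times\R^{m-d}$ and integers $C,Q$ such that every polynomial of degree at most $P$ is congruent modulo $\mathcal I$ to an element of $\mathcal P_{CP,Q}$. In particular, such polynomials span a subspace of $\mathcal A$ of dimension $\mathcal{O}(P^d)$.
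\end{lemma}

\begin{proof}
Noether normalization over an infinite field \cite[Chapter~13]{eisenbud} gives linear coordinates in which $\mathcal A$ is integral over $\R[y]$. For a common $Q$, there are thus relations $z_j^{Q+1}\equiv\sum_{l\le Q}q_{jl}(y)z_j^l$ with polynomials $q_{jl}$. One substitution in a monomial lowers its total degree in $z$ and raises its degree in $y$ by a bounded amount. At most $P$ successive substitutions are needed.
\end{proof}

\begin{proposition}[Projections on tame domains]\label{prop:tame}
Let $\D$ be tame of dimension $d\ge1$ and let $s>0$. For each integer $P\ge1$ there are matrices $T_h$, $h>0$, with at most $CP^{d-1}$ rows, such that for all $F\in\Cs$,
\[
\limsup_{h\to0}\ \inf_{U\in\Rg(T_h)}\|F-U\|_\D\le CP^{-s}\|F\|_{\Cs}.
\]
\end{proposition}

\begin{proof}
We use Jackson's theorem \cite[Chapter~5]{timan}: on a fixed cube, a function $G\in\Cs$ is within $CP^{-s}\|G\|_{\Cs}$ of a polynomial of degree at most $P$. Linear changes of coordinates preserve ridge functions.

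If $\D$ is semialgebraic, the algebra of polynomial functions on $\D$ has Krull dimension $d$ \cite[Section~2.8]{bcr}. Approximate $F$ by Jackson's theorem on a cube containing $\D$. Then apply Lemma~\ref{lem:noether}, followed by Lemma~\ref{lem:diff}.

Now suppose that $\D$ lies in a smooth $d$-dimensional submanifold $\mathfrak M$, and fix $x_0\in\D$. The map $(x,\pi)\mapsto\pi(x-x_0)$ from $(\mathfrak M\setminus\{x_0\})\times\R^{d\times N}$ to $\R^d$ is a submersion. By the parametric transversality theorem \cite[Chapter~2]{gp}, for almost every $\pi$ the point $y_0=\pi x_0$ is a regular value of $\pi$ on $\mathfrak M\setminus\{x_0\}$. Almost every $\pi$ is also invertible on the tangent space at $x_0$. Fix a $\pi$ with both properties, and complete $y=\pi x$ to linear coordinates $(y,z)$.

The fiber $\D\cap\pi^{-1}(y_0)$ is compact and discrete, so it consists of finitely many points, say $Q+1$. Near these points, $\mathfrak M$ is given by smooth graphs $z=\Psi_l(y)$, $0\le l\le Q$, where the graph of $\Psi_0$ contains $x_0$. By compactness of $\D$, for a small open ball $O$ around $y_0$ these graphs cover $\D\cap\pi^{-1}(O)$. Choose a linear functional $\lambda$ that separates the points $\Psi_l(y_0)$, and shrink $O$ so that it separates the $\Psi_l(y)$ for all $y\in O$. Finally, choose a closed ball $B_0$ around $x_0$ that has $\pi(B_0)\subset O$ and misses the graphs with $l\ge1$.

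If $G\in\Cs$ is supported in $B_0$, then on all of $\D$,
\begin{equation}\label{eq:lagrange}
G(y,z)=G(y,\Psi_0(y))\prod_{l=1}^Q\frac{\lambda(z)-\lambda(\Psi_l(y))}{\lambda(\Psi_0(y))-\lambda(\Psi_l(y))},
\end{equation}
where the right side is read as zero for $y\notin O$. Indeed, the product is one on the graph of $\Psi_0$, and both sides vanish on the rest of $\D$. The right side is a polynomial of degree at most $Q$ in $z$. Its coefficients are supported in $\pi(B_0)$ and have $\Cs(\R^d)$ norm at most $C\|G\|_{\Cs}$. Applying Jackson's theorem to each coefficient, we approximate $G$ on $\D$ within $CP^{-s}\|G\|_{\Cs}$ by an element of $\mathcal P_{P,Q}$. Lemma~\ref{lem:diff} applies to this element.

Cover $\D$ by the interiors of finitely many such balls, and split $F$ by a smooth partition of unity on $\D$ subordinate to them. Stacking the matrices obtained for the pieces gives $T_h$. None of the choices of balls, coordinates or matrices depends on $F$.
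\end{proof}

\subsection{Sampling projections on rough domains}
In this section, constants depend only on $N$ and $p=s+N$. Let $K\subset\R^N$ be nonempty and compact, and let $X$ be a maximal $1$-separated subset of $K$. Define
\begin{equation}\label{eq:Lambda}
n=\#X,\qquad n(r)=\max_x\#\big(X\cap B(x,r)\big),\qquad
\Lambda=\sqrt n\sum_{j\ge0}2^{-j}\sqrt{n(2^j)} .
\end{equation}
Note that $\Lambda\ge\sqrt n$. Put $w(x)=(1+\dist(x,K))^p$ and $d\mu=w^{-2}dx$. Every point of $K$ is within distance one of $X$, so $w(x)^{-2}\le4^p\sum_{z\in X}(1+|x-z|)^{-2p}$. Since $2p>N$,
\begin{equation}\label{eq:mu}
\mu(B(x,r))\le4^p\int\frac{\#(X\cap B(x-v,r))}{(1+|v|)^{2p}}\,dv\le Cn(r),\qquad\mu(\R^N)\le Cn .
\end{equation}

Let $\sigma$ be the uniform probability measure on $S^{N-1}$, and use the convention $\widehat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$. Let $\psi$ be as in the proof of Theorem~\ref{thm:rough}. Fix a real even Schwartz function $\varphi$ with $\widehat\varphi=1$ for $|\xi|\le1/2$ and $\widehat\varphi=0$ for $|\xi|\ge1$, so that $\psi*\varphi=\psi$.

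The first lemma limits how much ridge functions with different directions can pile up near $K$.

\begin{lemma}[Overlap]\label{lem:overlap}
Let $u_\theta(t)\ge0$ be continuous on $S^{N-1}\times\R$, with $\|u_\theta\|_1\le1$ and $\widehat u_\theta$ supported in $[-2,2]$. Then $W(x)=\int u_\theta(\theta\cdot x)\,d\sigma(\theta)$ satisfies
\[
\int W^2d\mu\le C\Lambda^2/n,\qquad\int W\,d\mu\le C\Lambda .
\]
\end{lemma}

\begin{proof}
Let $f$ be real with $\|f\|_{L^2(\mu)}=1$, and put $\nu=f\mu$. Fourier inversion and $|\widehat u_\theta|\le1$ give
\[
\Big|\int W\,d\nu\Big|\le\sum_{r=1,2,4,\dots}I_r,\qquad
I_r=\int_{1/r}^{2/r}\!\!\int|\widehat\nu(\rho\theta)|\,d\sigma(\theta)\,d\rho .
\]
By the Cauchy--Schwarz inequality and polar coordinates,
\[
I_r^2\le Cr^{N-2}\int|\widehat\nu(\xi)|^2e^{-r^2|\xi|^2/2}d\xi
=C'r^{-2}\iint e^{-|x-x'|^2/(2r^2)}\,d\nu(x)\,d\nu(x').
\]
Since $2|f(x)f(x')|\le f(x)^2+f(x')^2$, the double integral is at most $\sup_x\int e^{-|x-x'|^2/(2r^2)}d\mu(x')$. Tiling $\R^N$ by cubes of diameter $r$ and using Eq.~\eqref{eq:mu} bounds this by $Cn(r)$. Hence $\sum_rI_r\le C\Lambda/\sqrt n$, and duality gives the first inequality. The second follows from the Cauchy--Schwarz inequality and $\mu(\R^N)\le Cn$.
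\end{proof}

\begin{lemma}[Sampling]\label{lem:sample}
For real $H\in L^1\cap L^2(\R^N)$ and an integer $m\ge1$, there is a sum $V$ of $m$ bounded continuous ridge functions with
\[
\int|\varphi*H-V|^4\,d\mu\le C\,\frac{\|H\|_2^4}{n}\bigg(\frac{\Lambda^2}{m^2}+\frac{\Lambda^3}{m^3}\bigg).
\]
\end{lemma}

\begin{proof}
Put $G=\varphi*H$. Fourier inversion in polar coordinates gives
\[
G(x)=\int g_\theta(\theta\cdot x)\,d\sigma(\theta),\qquad
g_\theta(t)=c_N\int_{-1}^1\widehat G(\rho\theta)|\rho|^{N-1}e^{i\rho t}d\rho .
\]
The $g_\theta$ are real. Their Fourier support lies in $[-1,1]$, so $\|g_\theta\|_\infty\le\|g_\theta\|_2$. By Plancherel's theorem and $|\rho|^{2N-2}\le|\rho|^{N-1}$,
\[
b^2:=\int\|g_\theta\|_2^2\,d\sigma(\theta)\le C\|G\|_2^2\le C'\|H\|_2^2 .
\]
We may assume $b>0$. Draw $\theta_1,\dots,\theta_m$ independently with density $q(\theta)=\frac12(1+\|g_\theta\|_2^2/b^2)$ with respect to $\sigma$. Put $Y_i(x)=g_{\theta_i}(\theta_i\cdot x)/q(\theta_i)$ and $V=m^{-1}\sum_iY_i$.

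Then $\mathbb EY_i=G$, and $|Y_i|\le b$ because $q(\theta)\ge\|g_\theta\|_2/b$. Moreover, $\mathbb EY_i^2=2b^2W$, where $W$ is formed from $u_\theta=g_\theta^2/(b^2+\|g_\theta\|_2^2)$. These $u_\theta$ satisfy the hypotheses of Lemma~\ref{lem:overlap}. The variables $Z_i=Y_i-G$ are centered and bounded by $2b$, so at each point,
\[
\mathbb E|V-G|^4\le\frac{3(\mathbb EZ_1^2)^2}{m^2}+\frac{\mathbb EZ_1^4}{m^3}\le\frac{12b^4W^2}{m^2}+\frac{8b^4W}{m^3}.
\]
Integrate against $\mu$, and use Lemma~\ref{lem:overlap} and $\Lambda\le\Lambda^3/n$. The claimed bound holds in expectation, hence for some outcome.
\end{proof}

To pass to a uniform bound without a logarithm, we approximate the large values of the error again, with half as many projections each time.

\begin{proposition}[Uniform approximation at one scale]\label{prop:uniform}
Let $H\in L^1\cap L^2(\R^N)$ be real with $\|H\|_2^2\le n$, and let $0<\tau\le1$. There is a sum $V$ of at most $C\Lambda/\tau$ bounded continuous ridge functions with
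\[
|\psi*(H-V)|\le C\tau w\quad\text{on }\R^N .
\]
\end{proposition}

\begin{proof}
Let $\kappa\ge1$ and $H_0=H$. Given $H_j$, obtain $V_j$ from Lemma~\ref{lem:sample} with $m_j=\lceil\kappa2^{-j}\Lambda\rceil$, and set
\[
e_j=\varphi*H_j-V_j,\qquad H_{j+1}=e_j\,\mathbf 1_{\{|e_j|>2^{-j}\tau w\}} .
\]
Since $e_j$ is bounded and $w$ tends to infinity, $H_{j+1}$ is bounded with bounded support. Lemma~\ref{lem:sample} gives, with a constant $C_0\ge1$,
\[
\|H_{j+1}\|_2^2\le\frac{4^j}{\tau^2}\int e_j^4\,d\mu\le\frac{C_0\,32^j}{\kappa^2\tau^2}\,\frac{\|H_j\|_2^4}{n}.
\]
Choose $\kappa=\sqrt{32C_0}/\tau$. By induction, $\|H_j\|_2^2\le32^{-j}n$.

Let $J\ge0$ be the least integer with $32^{-J}n\le\tau^2$, and put $V=\sum_{j<J}V_j$. This sum has at most $2\kappa\Lambda+J\le C\Lambda/\tau$ terms, since $J\le1+\log(n/\tau^2)$ and $\Lambda\ge\sqrt n$. Using $\psi*\varphi=\psi$, we can telescope:
\[
\psi*(H-V)=\sum_{j<J}\psi*(e_j-H_{j+1})+\psi*H_J .
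\]
We have $|e_j-H_{j+1}|\le2^{-j}\tau w$ and $|\psi|*w\le Cw$, so the sum is at most $C\tau w$ in absolute value. The last term is at most $\|\psi\|_2\|H_J\|_2\le C\tau$.
\end{proof}

\subsection{Polynomials that annihilate a PNAM}
The test functions for Theorem~\ref{thm:lower} are polynomials that vanish to high order on the boundary of a cube. Their derivatives obey a bound that is linear in the degree.

\begin{lemma}[Bernstein inequality]\label{lem:bernstein}
Let $k\ge2$. If a real polynomial $v(t)$ has degree at most $7k$ and is divisible by $(1-t^2)^k$, then $\|v'\|_2\le56k\|v\|_2$ on $[-1,1]$.
\end{lemma}

\begin{proof}
Put $D=7k$. For an integer $\kappa\ge1$, consider the polynomials of degree at most $D$ that are divisible by $(1-t^2)^\kappa$. The associated Legendre operator
\[
u\mapsto-\big((1-t^2)u'\big)'+\frac{4\kappa^2}{1-t^2}\,u
\]
maps this space to itself, as direct differentiation shows, and is symmetric in $L^2[-1,1]$. It multiplies the leading coefficient of a polynomial of degree $l$ by $l(l+1)$, so its eigenvalues are at most $D(D+1)$. On this space, therefore,
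\[
\int(1-t^2)(u')^2+4\kappa^2\int\frac{u^2}{1-t^2}\le D(D+1)\int u^2 .
\]
Apply this to $v$ with $\kappa=k$ and to $v'$ with $\kappa=k-1$. The Cauchy--Schwarz inequality gives
\[
\|v'\|_2^4\le\int(1-t^2)(v')^2\int\frac{(v')^2}{1-t^2}\le\frac{D^2(D+1)^2}{4(k-1)^2}\|v\|_2^2\|v'\|_2^2 .
\]
Finally, $D(D+1)/(2(k-1))\le56k$.
\end{proof}

\begin{proposition}[Annihilating polynomials]\label{prop:ghost}
Let $\D$ contain a semialgebraic set of dimension $d\ge2$, and let $I=[-1,1]^d$. There are a smooth map $\Phi:I\to\D$, an affine map $\pi:\R^N\to\R^d$ with $\pi(\Phi(y))=y$, and a constant $C_1\ge2$ with the following property. For $M\ge1$, put $k=\lceil C_1M^{1/(d-1)}\rceil$ and $r=k^d$. Then there are polynomials $v_1(y;T),\dots,v_r(y;T)$ in $y$ and $T\in\R^{M\times N}$, of degree at most $k^C$ in $T$, such that:
\begin{enumerate}
\item[(i)] $\int_IU(\Phi(y))\,v_l(y;T)\,dy=0$ for all $T$, all $U\in\Rg(T)$ and all $l$;
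\item[(ii)] for every $T$, each $v$ in the span of the $v_l(\cdot\,;T)$ satisfies $\|\nabla v\|_{L^2(I)}\le56\sqrt d\,k\|v\|_{L^2(I)}$;
\item[(iii)] for at least one $T$, the $v_l(\cdot\,;T)$ are linearly independent.
\end{enumerate}
\end{proposition}

\begin{proof}
We find a differential operator that annihilates $U\circ\Phi$ for all smooth choices of the $g_i$, and take the $v_l$ in the range of its adjoint.

\paragraph{Step 1: An algebraic chart.}
A semialgebraic set of dimension $d$ contains a Nash submanifold of dimension $d$ \cite[Sections~2.9 and~8.1]{bcr}. Locally, this is a graph over $d$ of the coordinates. After an affine rescaling, we obtain $\Phi$ and $\pi$ such that each component $\Phi_j$ is analytic near $I$ and satisfies a nonzero polynomial equation $R_j(y,\Phi_j(y))=0$. Choose $R_j(y,z)$ of least degree in $z$. Then $J_j(y)=\partial_zR_j(y,\Phi_j(y))$ is not identically zero. Passing to a smaller cube and rescaling again, we may assume that no $J_j$ vanishes on $I$.

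Let $\mathcal A$ be the algebra generated by the functions $y_i$, $\Phi_j$ and $1/J_j$. Let $\mathcal A_m$ be the span of the products of at most $m$ generators. Implicit differentiation shows that the derivatives of the generators lie in $\mathcal A$. Hence there is an integer $q\ge0$ with $\partial_i\mathcal A_m\subset\mathcal A_{m+q}$ for all $i$ and $m$. The algebra $\mathcal A$ is a finitely generated integral domain whose fraction field is algebraic over $\R(y)$. Its Krull dimension is therefore $d$, and Lemma~\ref{lem:noether} gives $\dim\mathcal A_m\le Cm^d$ for $m\ge1$.

\paragraph{Step 2: The operator.}
By induction on $|\alpha|$, for smooth $g$ and $t\in\R^N$,
\[
\partial^\alpha\big[g(t\cdot\Phi)\big]=\sum_{j=0}^{|\alpha|}g^{(j)}(t\cdot\Phi)\,Q_{\alpha j}(t),
\]
where $Q_{\alpha j}(t)$ does not depend on $g$ and is a polynomial of degree at most $j$ in $t$ with coefficients in $\mathcal A_{(q+1)|\alpha|}$. Set $Q_{\alpha j}=0$ for $j>|\alpha|$. The operator
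\[
\mathcal L=\sum_{|\alpha|\le k,\ |\beta|\le k}c_{\alpha\beta}\,y^\beta\partial^\alpha
\]
annihilates $g(t_i\cdot\Phi)$ for every smooth $g$ and every row $t_i$ of $T$, provided that
\begin{equation}\label{eq:system}
\sum_{\alpha,\beta}c_{\alpha\beta}\,y^\beta Q_{\alpha j}(t_i)=0\qquad(1\le i\le M,\ 0\le j\le k).
\end{equation}
Expanded in a basis of $\mathcal A_{(q+2)k}$, these are at most $CMk^{d+1}$ scalar linear equations. There are $\binom{k+d}{d}^2\ge k^{2d}/(d!)^2$ unknowns. If $C_1$ is large, the unknowns outnumber the equations.

The entries of this system are polynomials of degree at most $k$ in $T$. Cramer's rule over the field $\R(T)$, applied to a largest nonzero minor, gives a nonzero solution whose entries $c_{\alpha\beta}(T)$ are polynomials of degree at most $k\binom{k+d}{d}^2$. Being a polynomial identity, Eq.~\eqref{eq:system} then holds for every $T$. Write $\mathcal L_T$ for the resulting operator, and fix $T_0$ at which some $c_{\alpha\beta}$ is nonzero.

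\paragraph{Step 3: The test functions.}
Let $b(y)=\prod_i(1-y_i^2)$. For $\gamma\in\{0,\dots,2k-1\}^d$, put
\[
v_\gamma(\cdot\,;T)=\mathcal L_T^*(b^{2k}y^\gamma),\qquad
\mathcal L_T^*u=\sum_{\alpha,\beta}(-1)^{|\alpha|}c_{\alpha\beta}(T)\,\partial^\alpha(y^\beta u).
\]
Integration by parts leaves no boundary terms, so $\int_Ig(t_i\cdot\Phi)\,v_\gamma=0$ for smooth $g$. Uniform approximation extends this to continuous $g$, which gives (i). Each $v_\gamma$ is divisible by $b^k$ and has degree at most $7k$ in each variable. Lemma~\ref{lem:bernstein}, applied in each variable, gives (ii).

\paragraph{Step 4: Independence.}
For $\zeta\in\mathbb N_0^d$, we have $\mathcal L_{T_0}^*y^\zeta=\sum_{\nu\in\mathbb Z^d}p_\nu(\zeta)\,y^{\zeta+\nu}$, where
\[
p_\nu(\zeta)=\sum_{\beta-\alpha=\nu}(-1)^{|\alpha|}c_{\alpha\beta}(T_0)\prod_{i=1}^d\prod_{l=0}^{\alpha_i-1}(\zeta_i+\beta_i-l).
\]
Each $p_\nu$ is a polynomial of degree at most $k$. For fixed $\nu$, the products in this sum have distinct leading monomials $\zeta^\alpha$ and are linearly independent. Hence some $p_\nu$ is not the zero polynomial. Let $\nu$ be the lexicographically largest such index, and write $\mathbf 1=(1,\dots,1)$.

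The lexicographically leading monomial of $b^{2k}y^\gamma$ is $y^{\gamma+4k\mathbf 1}$. Whenever $p_\nu(\gamma+4k\mathbf 1)\ne0$, that of $v_\gamma(\cdot\,;T_0)$ is therefore $y^{\gamma+4k\mathbf 1+\nu}$. By the Schwartz--Zippel lemma, a nonzero polynomial of degree at most $k$ vanishes on at most half of a grid with $2k$ points per side. Thus at least $(2k)^d/2\ge k^d$ of the $v_\gamma(\cdot\,;T_0)$ have distinct leading monomials. Taking $k^d$ of the corresponding $v_\gamma$ as $v_1,\dots,v_r$ gives (iii).
\end{proof}

\end{document}
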